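\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\rmd}{\,\mathrm d}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmi}{\mathrm i}
\newcommand{\bX}{\mathbf X}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\bG}{\mathbf G}
\newcommand{\bx}{\mathbf x}
\newcommand{\bTheta}{\mathbf\Theta}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\hat}{\widehat}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{The price of analyticity in phase estimation\\ for co-integrated long-memory time series}
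\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multivariate long-memory model with a general phase, the long-run covariance is a complex matrix. When it is singular, the components are co-integrated through a filter which in general involves a Hilbert transform, and this filter cannot be evaluated on a finite sample. We determine how well the phase can then be estimated from $N$ observations. The series is bivariate, Gaussian and possibly non-stationary, its long-run covariance has rank one, and its short-memory part has regularity $\beta>1$. The minimax rate is $N^{-\beta/2}(\log N)^{(\beta-1)/2}$, both for the phase and for the difference of the memory parameters. The exact constants are obtained, the risk being a probability of deviation. This rate is faster by a power of $N$ than the local Whittle rate $N^{-\beta/(1+2\beta)}$. The logarithm does not appear in real co-integration. It is caused by the unobserved past and future of the series, and no estimator avoids it. The upper bound uses compactly supported quasi-analytic filters with a number of oscillations of order $\log N$.
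\end{abstract}

\section{Introduction}

The coupling of two long-memory time series at low frequencies has a magnitude and a phase. The phase is often fixed by a causality assumption \citep{Shimotsu07,AG16}, but it may take any value \citep{Robinson08,KP15}. \citet{AG24} estimate a general phase with complex wavelets. Ideally these wavelets would be analytic, that is, blind to negative frequencies. The Paley--Wiener theorem forbids this for a filter of finite length, so quasi-analytic filters are used instead \citep{Selesnick02,ACGR20}. One may ask whether this obstruction belongs to the wavelet method or to the statistical problem itself. We answer this question in the co-integrated case of their model.

Fix $\beta>1$, $C_f>0$, $-1/2<d_-<d_+$ and an integer $M\geq0$ with $M>d_+-1/2$. Let $\bX=(X_1,X_2)^T$ be a real process indexed by $\Z$ and let $\nabla$ denote the first difference. We assume that $\bZ=\nabla^M\bX$ is centered, stationary and Gaussian, with
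\[
\E[\bZ(t)\bZ(0)^T]=\int_{-\pi}^{\pi}\rme^{\rmi t\lambda}\,|1-\rme^{-\rmi\lambda}|^{2M}f(\lambda)\rmd\lambda .
\]
Thus $f$ is the generalized spectral density of $\bX$, as in \citet{MRT07}. The choice $M=0$, allowed when $d_+<1/2$, gives stationary series. For $0<\lambda\leq\pi$ and $\ell,\ell'\in\{1,2\}$ we suppose the following.
\begin{enumerate}[label=(M-\arabic*)]
\item\label{M1} $f_{\ell,\ell'}(\lambda)=\Theta_{\ell,\ell'}\,\lambda^{-d_\ell-d_{\ell'}}f^S_{\ell,\ell'}(\lambda)$, with $\bTheta$ Hermitian and $d_1,d_2\in[d_-,d_+]$.
\item\label{M2} $|f^S_{\ell,\ell'}(\lambda)-1|\leq C_f\lambda^\beta$.
\item\label{M3} $\bTheta$ has a positive diagonal and rank one, so that $\Theta_{2,1}=(\Theta_{1,1}\Theta_{2,2})^{1/2}\rme^{\rmi\phi}$.
\end{enumerate}
Let $\cP$ be the set of laws of such processes. We observe $\bX(1),\dots,\bX(N)$. The parameters of interest are the phase $\phi$ and the difference $\delta=d_2-d_1$. Errors on $\phi$ are measured modulo $2\pi$.

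Assumptions \ref{M1} and \ref{M2} are those of \citet{AG24}, who list co-integration among the situations covered by the model. Assumption \ref{M3} selects this situation \citep[see][]{RY02}. It says that $X_2$ is, up to a scale factor and an error of smaller memory, the image of $X_1$ by the filter
\begin{equation}\label{eq:H}
H(\lambda)=|\lambda|^{-\delta}\rme^{\rmi\phi\sign\lambda}.
\end{equation}
An example with $\beta=2$ is $X_2=\cos(\phi)X_1-\sin(\phi)\mathcal HX_1+\nabla e$, where $X_1$ and $e$ are independent white noises and $\mathcal H$ is the Hilbert transform. Its partial sums give a non-stationary example.

Local Whittle estimators with a general phase were studied by \citet{Robinson08}, \citet{BKP20} and \citet{AG24}. The last paper states the rate $N^{-\beta/(1+2\beta)}$ for the memory parameters, and the same rate up to logarithms for $\bTheta$. This rate is optimal for the memory parameter of a single series \citep{GRS97}. \citet{Robinson08} allows co-integration, but with a real coefficient. His phase is the one between the regressor and the error, and their long-run covariance is non-singular.

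Faster rates are classical in co-integration. When $\delta=\phi=0$, the real co-integrating coefficient can be estimated at the rate $N^{-\beta/2}$, where $\beta/2>1/2$ is the memory gap \citep{RH03,CH03}. \citet{Hualde14} obtained superconsistent estimators of $\delta$ when the two series are linked by a causal fractional filter and start at time zero. In these models the linking filter can be evaluated on the sample. This fails for \eqref{eq:H}. \citet{WH26} meet a related truncation problem in long-memory factor models and bound its effect on one estimator from above. We know of no lower bound for this effect, nor of an earlier superconsistent estimator of a free phase.

The aim of this paper is to find the exact limit of precision over $\cP$. Let $B$ be the Beta function and $\overline\Phi$ the standard normal tail. Define
\begin{equation}\label{eq:vN}
L=\frac{\beta\log N}{2\pi},\qquad
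v_N=\frac{4\pi C_f(\beta-1)}{B(\beta,\beta)}\,\frac{L^{\beta-1}}{N^\beta},\qquad
\sigma_\beta^2=\frac1{(\beta-1)^2}+\frac{\mathrm d^2}{\mathrm d\beta^2}\log B(\beta,\beta).
\end{equation}

\begin{theorem}\label{thm:main}
Let $\beta>1$. For every $x>0$,
\[
\lim_{N\to\infty}\inf_{\hat\phi}\sup_{\P\in\cP}\P\bigl(|\hat\phi-\phi|>x\sqrt{v_N}\bigr)
=\lim_{N\to\infty}\inf_{\hat\delta}\sup_{\P\in\cP}\P\bigl(\sigma_\beta|\hat\delta-\delta|>x\sqrt{v_N}\bigr)
=2\overline\Phi(x),
\]
where the infima run over all measurable functions of $\bX(1),\dots,\bX(N)$.
\end{theorem}

For $\beta=2$ one finds $v_N=24\,C_f\log(N)/N^2$ and $\sigma_2^2=40/9-\pi^2/3$. The rate $N^{-2/5}$ can thus be improved to $\sqrt{\log N}/N$, and no further. The constant comes from a boundary in the time--frequency plane. At time $t$, the frequency $\lambda$ is useful for the phase when
\begin{equation}\label{eq:region}
\lambda\,t(N-t)/N>L .
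\end{equation}
Above this curve, filters supported in the sample can be made analytic to the required accuracy. Below it, the effect of a small change of phase can be reproduced by modifying $X_1$ outside the sample.

Section~\ref{sec:filters} constructs the filters. Section~\ref{sec:estimation} defines the estimators and gives the upper bound. Section~\ref{sec:lower} gives a local lower bound and shows that the logarithm remains when the phase is causal. All remaining proofs are in the Appendix.

\section{Quasi-analytic filters on a finite window}\label{sec:filters}

Write $\hat g(\omega)=\int g(s)\rme^{-\rmi\omega s}\rmd s$ and $e_\omega(s)=\rme^{\rmi\omega s}$. The notation $O(L^{-\infty})$ means $O(L^{-A})$ for every $A$. Observe that $\rme^{\pi L}=N^{\beta/2}$.

\subsection{A family of chirps}

On $\C\setminus((-\infty,0]\cup[1,\infty))$, with principal branches, define for $\tau\in\R$
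\[
u(s)=\log\frac{s}{1-s},\qquad w(s)=\exp\bigl(-u(s)^2-(s(1-s))^{1/4}\bigr),\qquad E_\tau(s)=w(s)\rme^{\rmi\tau u(s)} .
\]
For real $s$, let $E^\pm_\tau(s)=E_\tau(s\pm\rmi0)$. Both functions equal $E_\tau$ on $(0,1)$. The variable $u$ is the one in which \citet{KP59} diagonalize the finite Hilbert transform. The weight $1/u'(s)=s(1-s)$ is also familiar from the study of a free fermion restricted to an interval \citep{CH09}.

\begin{lemma}\label{lem:chirp}
The functions $E_\tau^\pm$ are Schwartz functions and vanish to infinite order at $0$ and $1$. Their Fourier transforms vanish for $\pm\omega\leq0$. For all $r$ and $A$,
\[
|\partial_s^rE^\pm_\tau(s)|\leq C_{r,A}(1+|\tau|)^r\times
\begin{cases}1,& s\in[0,1],\\ \rme^{\mp\pi\tau}(1+|s|)^{-A},& s\notin[0,1].\end{cases}
\]
\end{lemma}

For large $\tau$, the function $E_\tau^+$ is therefore analytic and almost supported in $[0,1]$. The next lemma shows that an oscillation of frequency $\omega$ at position $s$ is made of chirps with $\tau$ close to $\omega s(1-s)$.

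\begin{lemma}\label{lem:expansion}
Fix a compact set $\mathcal K\subset(0,1)$ and $\varrho,\bar\nu>0$. Let $g$ range over a family of smooth functions supported in $\mathcal K$, with uniformly bounded derivatives of each order, and let $0\leq\omega\leq\bar\nu L$. Then
\[
g e_\omega=\int_\R\Lambda(\tau)E_\tau\rmd\tau\ \text{ on }[0,1],\qquad
\Lambda(\tau)=\frac1{2\pi}\int_0^1\frac{g(s)u'(s)}{w(s)}\rme^{\rmi(\omega s-\tau u(s))}\rmd s .
\]
The function $\Lambda$ is a Schwartz function and $|\Lambda|\leq C$. If $|\tau-\omega s(1-s)|\geq\varrho L$ for all $s\in\mathcal K$, then $|\Lambda(\tau)|\leq C_A(L+|\tau|)^{-A}$ for every $A$.
\end{lemma}

\subsection{Definition of the filters}

Fix an integer $n\geq8$ and a real smooth function $\chi$, supported in $[0,1+1/n]$, with $\sum_{j\in\Z}\chi(\cdot-j)^2=1$. Let $I_j=[j/n,(j+1)/n]$ for $1\leq j\leq n-2$. An index $k$ is a pair $(j,\omega_k)$ such that
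\[
\omega_k\in2\pi(n+1)\Z,\qquad \omega_k\leq nL,\qquad \omega_k\min_{s\in I_j}s(1-s)\geq(1+2/n)L .
\]
The local Fourier atoms $g_k(s)=\sqrt{n+1}\,\chi\bigl((n+1)(s-j/n)\bigr)e_{\omega_k}(s)$ are supported in $I_j$ and are orthonormal. Their number $K$ is of order $L$. Put $\nu_k=\omega_k/L\in[4,n]$. For every continuous function $p$,
\begin{equation}\label{eq:design}
\frac{2\pi}{L}\sum_kp(\nu_k)\to\int p\,\mu_n\rmd\nu,\qquad
\mu_n(\nu)=\frac{\mathbf 1_{\nu\leq n}}{n+1}\,\#\Bigl\{j:\ \nu\min_{I_j}s(1-s)\geq1+\frac2n\Bigr\}.
\end{equation}
Let $\mu(\nu)$ be the length of $\{s\in(0,1):\nu s(1-s)\geq1\}$, which is a section of the region \eqref{eq:region}. Then $\mu_n\leq\mu$, and $\mu_n\to\mu$ pointwise as $n\to\infty$. By Fubini's theorem,
\begin{equation}\label{eq:mbar}
\bar m:=\int_0^\infty\nu^{-\beta}\mu(\nu)\rmd\nu=\frac{B(\beta,\beta)}{\beta-1},\qquad
v_N=\frac{\pi\kappa L^{\beta-1}}{\bar mN^\beta}\quad\text{with }\kappa=4C_f .
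\end{equation}
Under the density proportional to $\nu^{-\beta}\mathbf 1\{\nu s(1-s)\geq1\}$, the variable $s$ has the Beta$(\beta,\beta)$ law, and $\log(\nu s(1-s))$ is an independent exponential variable of rate $\beta-1$. Hence $\sigma_\beta^2$ is the variance of $\log\nu$ under the density $\nu^{-\beta}\mu(\nu)/\bar m$.

\begin{definition}
Let $\Lambda_k$ be the function associated with $g_k$ by Lemma~\ref{lem:expansion}. Let $\chi_0$ be smooth, equal to $1$ on $[0,1]$ and supported in $[-1/n,1+1/n]$. For $|\gamma|\leq\bar\gamma:=d_+-d_-+1$, set
\[
\psi_k=\int_{(1+1/n)L}^\infty\Lambda_k(\tau)E^+_\tau\rmd\tau,\qquad
\hat\psi_{k,\gamma}(\omega)=\mathbf 1_{\omega>0}\,(\omega/L)^{-\gamma}\hat\psi_k(\omega),\qquad
\psi^c_{k,\gamma}=\chi_0\,\psi_{k,\gamma}.
\]
\end{definition}

The filters $\psi_{k,\gamma}$ are analytic, and the filters $\psi^c_{k,\gamma}$ have a compact support.

\begin{proposition}\label{prop:filters}
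Fix $n$ and $A$. The following bounds hold uniformly in $N$, $k$, $k'$ and $|\gamma|\leq\bar\gamma$.
\begin{enumerate}[label=(\roman*)]
\item The function $\hat\psi_k$ vanishes on $(-\infty,0]$, and $|\hat\psi_k(\omega)|\leq C\min(1,\omega)^A(1+|\omega-\omega_k|)^{-A}$ for $\omega>0$. Moreover $\int\psi_k\overline{\psi_{k'}}=\mathbf 1_{k=k'}+O(L^{-A})$.
\item For $0\leq j\leq3$ and $\omega\in\R$,
$\bigl|\partial_\gamma^j(\hat\psi{}^c_{k,\gamma}-\hat\psi_{k,\gamma})(\omega)\bigr|\leq CN^{-\beta/2}L^{-A}(1+|\omega|)^{-A}$.
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendix~\ref{app:filters}.

\section{Estimation}\label{sec:estimation}

\subsection{Estimation procedure}

Let $T=\lfloor(N-M-1)/(1+2/n)\rfloor$. After a shift of the time origin, $\bZ(t)$ is available for $-T/n\leq t\leq T+T/n$. We can therefore compute
\[
W_\ell(k,\gamma)=\sum_tZ_\ell(t)\,\overline{\psi^c_{k,\gamma}(t/T)},\qquad\ell=1,2.
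\]
A preliminary estimator $\hat d$ of $d_2$ minimizes over $[d_-,d_+]$ the univariate local Whittle contrast
\[
\log\Bigl(\frac1K\sum_k\nu_k^{2d-2M}|W_2(k,0)|^2\Bigr)-\frac{2d}{K}\sum_k\log\nu_k .
\]
It only serves to define weights. Next, $(\hat z,\hat\delta)$ minimizes
\[
\sum_k\nu_k^{2\hat d-2M-\beta}\,\bigl|W_2(k,0)-z\,W_1(k,\gamma)\bigr|^2
\]
over $z\in\C$ and $|\gamma|\leq\bar\gamma$, and we put $\hat\phi=\arg\hat z$. Any measurable choice of minimizers will do, with arbitrary values when they do not exist.

\subsection{Asymptotic behavior}

\begin{theorem}\label{thm:upper}
Let $\beta>1$. There are constants $c_n$, depending only on $n$ and $\beta$ and tending to $1$ as $n\to\infty$, such that for all $n\geq8$ and $x>0$,
\[
\limsup_{N\to\infty}\,\sup_{\P\in\cP}\,\max\Bigl\{\P\bigl(|\hat\phi-\phi|>x\sqrt{v_N}\bigr),\ \P\bigl(\sigma_\beta|\hat\delta-\delta|>x\sqrt{v_N}\bigr)\Bigr\}\leq2\overline\Phi(x/c_n).
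\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The procedure uses $O(\log N)$ coefficients for each value of $\gamma$, and it does not require $d_1$, $d_2$, $\bTheta$ or $C_f$.

\section{Lower bounds}\label{sec:lower}

\subsection{A local bound}

Put $\theta_\pm=\phi\pm\pi\delta/2$. The filter \eqref{eq:H} is causal when $\sin\theta_+=0$, since it is then equal to $\pm(\rmi\lambda)^{-\delta}$. It is anti-causal when $\sin\theta_-=0$. Both sines vanish only for a derivative or an integral of integer order, which includes real co-integration. The next result covers all the other cases.

\begin{theorem}\label{thm:lower}
Let $\beta>1$, $d_1,d_2\in(d_-,d_+)$ and $\phi,\alpha_1,\alpha_2\in\R$. Let $\cP_{N,h}$ be the set of laws in $\cP$ with memory parameters $(d_1,\,d_2+\alpha_1h\sqrt{v_N})$ and phase $\phi+\alpha_2h\sqrt{v_N}$. For every $x>0$,
\[
\sup_{\bar h>0}\ \liminf_{N\to\infty}\ \inf_{\hat h}\ \sup_{0\leq h\leq\bar h}\ \sup_{\P\in\cP_{N,h}}\P\bigl(|\hat h-h|>x\bigr)\geq2\overline\Phi\bigl(x\sqrt I\bigr)
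\]
in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $\sin\theta_+$ and $\sin\theta_-$ are both non-zero, and $I=\sigma_\beta^2\alpha_1^2+\alpha_2^2$;
\item exactly one of them is non-zero, and $I=\dfrac{((\beta-1)^{-2}+\beta^{-2})\alpha_1^2+\alpha_2^2}{\beta B(\beta,\beta)}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses the fact that the output of a non-local operator on an interval can be steered from outside the interval, at an exponential cost. This principle is known in analysis \citep{DSV17,Ruland19}. Here the exact exponent is needed at each point of the time--frequency plane.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bounds, let $n\to\infty$ in Theorem~\ref{thm:upper}. For the lower bounds, apply case (a) at $d_1=d_2$ and $\phi=\pi/2$, with $(\alpha_1,\alpha_2)=(0,1)$ and with $(\alpha_1,\alpha_2)=(1/\sigma_\beta,0)$.
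\end{proof}

\subsection{Origin of the logarithm}

Knowing that the phase is causal does not change the rate.

\begin{corollary}
Let $\beta>1$ and let $\cP_c$ be the subset of $\cP$ where $\phi=-\pi\delta/2$. The minimax rate for $\delta$ over $\cP_c$ is $\sqrt{v_N}$. Precisely, there is a constant $C_\beta$ such that, for all $x>0$, every limit point of
$\inf_{\hat\delta}\sup_{\P\in\cP_c}\P(|\hat\delta-\delta|>x\sqrt{v_N})$
lies between $2\overline\Phi(C_\beta x)$ and $2\overline\Phi(\sigma_\beta x)$.
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:main}, and case (b) with $\delta\notin\Z$, $\phi=-\pi\delta/2$ and $(\alpha_1,\alpha_2)=(1,-\pi/2)$.
\end{proof}

Case (a) with $\alpha_1=0$ shows that the logarithm also remains when $d_1$ and $d_2$ are known and equal. In that setting it disappears if the past and the future of the first component are revealed.

\begin{proposition}\label{prop:oracle}
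Suppose that $X_1$ is observed on $\Z$ and $X_2$ on $\{1,\dots,N\}$. There is an estimator such that $\hat\phi-\phi=O_\P(N^{-\beta/2})$, uniformly over the laws in $\cP$ with $\delta=0$.
\end{proposition}

The proof is in Appendix~\ref{app:oracle}.

\section{Conclusion}

For a Gaussian pair with a long-run covariance of rank one and $\beta>1$, the phase and the memory difference can be estimated at a rate faster than $N^{-1/2}$. The lack of analytic filters of finite length then has a cost for every procedure. It removes the part of the time--frequency plane below \eqref{eq:region}, and the information in the remaining part gives the minimax constants.

We have not treated $\beta\leq1$, higher dimensions or non-Gaussian series, and we do not claim that the constant in case (b) is sharp. The asymptotics are driven by $L$, which grows very slowly, so the constants should not be read as finite-sample approximations.

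\appendix

\section{Properties of the filters}\label{app:filters}

\subsection{Proof of Lemma~\ref{lem:chirp}}

The map $s\mapsto s/(1-s)$ preserves both half-planes. Hence $|\operatorname{Im}u|<\pi$, and $u(s\pm\rmi0)=\log|s/(1-s)|\pm\rmi\pi$ for real $s\notin[0,1]$. The modulus of $\rme^{\rmi\tau u(s\pm\rmi0)}$ is thus $1$ on $(0,1)$ and $\rme^{\mp\pi\tau}$ outside $[0,1]$. On the slit plane $s(1-s)$ avoids $(-\infty,0]$, so that
\[
|w(s)|\leq\rme^{\pi^2}\exp\bigl(-\log^2|s/(1-s)|-|s(1-s)|^{1/4}/\sqrt2\bigr).
\]
Differentiating $r$ times multiplies $E_\tau$ by a factor bounded by $C(1+|\tau|)^r$ times powers of $|s|^{\pm1}$ and $|1-s|^{\pm1}$. The bound on $w$ absorbs all such powers at $0$, $1$ and $\infty$. This gives the estimates and the vanishing at $0$ and $1$. Finally, $E_\tau$ is holomorphic in each half-plane, continuous up to its boundary and rapidly decreasing. Cauchy's theorem gives the statement on the Fourier transforms.

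\subsection{Proof of Lemma~\ref{lem:expansion}}

The expansion is Fourier inversion for $ge_\omega/w$, viewed as a smooth compactly supported function of $u$. The bound $|\Lambda|\leq C$ is immediate. Under the last assumption, for $s\in\mathcal K$,
\[
|\omega-\tau u'(s)|\geq|\tau-\omega s(1-s)|\geq\max(\varrho L,|\tau|-\bar\nu L)\geq C^{-1}(L+|\tau|).
\]
All derivatives of the phase $\omega s-\tau u(s)$ are $O(L+|\tau|)$ on $\mathcal K$. Each integration by parts therefore gains a factor $(L+|\tau|)^{-1}$.

\subsection{Proof of Proposition~\ref{prop:filters}}

By Lemma~\ref{lem:chirp}, $\psi_k$ is a Schwartz function and $\hat\psi_k$ vanishes on $(-\infty,0]$. Lemma~\ref{lem:expansion} applies to every $\tau\leq(1+1/n)L$, with $\varrho=1/n$. Hence $g_k-\psi_k$ and its derivatives are $O(L^{-\infty})$ on $[0,1]$. For $s\notin[0,1]$,
\begin{equation}\label{eq:tail}
|\psi_k^{(r)}(s)|\leq\frac{C}{(1+|s|)^{A}}\int_{(1+1/n)L}^\infty(1+\tau)^r\rme^{-\pi\tau}\rmd\tau\leq\frac{CN^{-\beta/2}L^{-A}}{(1+|s|)^{A}} .
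\end{equation}
So every Schwartz seminorm of $\psi_k-g_k$ is $O(L^{-\infty})$, which gives the near orthonormality. Since $\omega_k\leq nL$, it also shows that each derivative of $\hat\psi_k$ is bounded by $C(1+|\omega-\omega_k|)^{-A}$, as are those of $\hat g_k$. All derivatives of $\hat\psi_k$ vanish at $0$, and Taylor's formula supplies the factor $\min(1,\omega)^A$. This proves (i).

Take an integer $r\geq\bar\gamma+1$. The fractional integral
\[
\psi\longmapsto\frac1{\Gamma(\gamma+r)}\int_0^\infty y^{\gamma+r-1}\psi(\cdot\pm y)\rmd y
\]
has symbol $(\mp\rmi\omega)^{-\gamma-r}$. On $\omega>0$ both symbols are multiples of $\omega^{-\gamma-r}$. As $\psi_k$ is analytic, we get for \emph{both} choices of sign
\[
\psi_{k,\gamma}(s)=\frac{L^\gamma(-\rmi)^r\rme^{\mp\rmi\pi(\gamma+r)/2}}{\Gamma(\gamma+r)}\int_0^\infty y^{\gamma+r-1}\psi_k^{(r)}(s\pm y)\rmd y .
\]
Use the upper sign for $s\geq1$ and the lower sign for $s\leq0$. Only values of $\psi_k$ outside $(0,1)$ appear. Derivatives in $\gamma$ only add powers of $\log L$ and $\log y$. Hence the final bound in \eqref{eq:tail} holds for $\partial_\gamma^j\psi_{k,\gamma}$ and for its derivatives in $s$ of every order. Every Schwartz seminorm of $(1-\chi_0)\partial_\gamma^j\psi_{k,\gamma}$ is then $O(N^{-\beta/2}L^{-\infty})$, and (ii) follows.

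\section{Upper bounds}\label{app:upper}

In this section $n$ is fixed, and all estimates are uniform over $\cP$.

\subsection{Spectral representation}

Multiplying a component by a positive constant does not change $\hat d$, $\hat\delta$ or $\hat\phi$. We thus take $\Theta_{1,1}=\Theta_{2,2}=1$. Let $a=f_{1,1}^{1/2}$, $b=f_{2,1}/a$ (with $b=0$ where $a=0$), $c=(f_{2,2}-|b|^2)^{1/2}$ and $D(\lambda)=(1-\rme^{-\rmi\lambda})^M$. In law,
\begin{equation}\label{eq:spectral}
Z_1(t)=\int_{-\pi}^\pi\rme^{\rmi t\lambda}Da\rmd\xi_1,\qquad
Z_2(t)=\int_{-\pi}^\pi\rme^{\rmi t\lambda}D\,(b\rmd\xi_1+c\rmd\xi_2).
\end{equation}
Here $\xi_1$ and $\xi_2$ are independent standard Gaussian white noises with Hermitian symmetry. Their restrictions to $(0,\pi)$ are circular. For $0<\lambda\leq\pi$,
\begin{equation}\label{eq:abc}
a=\lambda^{-d_1}(1+O(\lambda^\beta)),\qquad b=\lambda^{-d_2}(\rme^{\rmi\phi}+O(\lambda^\beta)),\qquad c^2\leq\kappa\lambda^{\beta-2d_2}.
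\end{equation}
The first two statements follow from \ref{M2}, together with $|b|^2\leq f_{2,2}$ away from the origin. For the third, put $\epsilon=C_f|\lambda|^\beta$. If $\epsilon<1$, then $\lambda^{2d_2}c^2\leq1+\epsilon-(1-\epsilon)^2/(1+\epsilon)\leq4\epsilon$. Otherwise $\lambda^{2d_2}c^2\leq1+\epsilon\leq4\epsilon$.

\subsection{Behavior of the coefficients}

Let $\lambda_T=L/T$ and normalize the coefficients as
\[
V_k(\gamma)=\frac{\lambda_T^{d_1-M}}{\sqrt{2\pi T}}W_1(k,\gamma),\qquad Y_k=\frac{\lambda_T^{d_2-M}}{\sqrt{2\pi T}}W_2(k,0).
\]

\begin{lemma}\label{lem:coef}
There are circular Gaussian vectors $\zeta$ and $U$, functions of $\xi_1$ and of $\xi_2$ respectively, such that $\E\zeta_k\overline{\zeta_{k'}}=\mathbf 1_{k=k'}+O(L^{-\infty})$ and
\begin{gather}
\E\sup_{|\gamma|\leq\bar\gamma}\sum_k\bigl|\partial_\gamma^j\bigl(V_k(\gamma)-\nu_k^{M-d_1-\gamma}\zeta_k\bigr)\bigr|^2=O(1/L),\qquad j=0,1,2,\label{eq:V}\\
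\E\bigl|Y_k-\rme^{\rmi\phi}V_k(\delta)-\lambda_T^{\beta/2}U_k\bigr|^2=O(\lambda_T^\beta L^{-\infty}),\label{eq:Y}\\
\E\Bigl|\sum_kz_kU_k\Bigr|^2\leq(\kappa+o(1))\sum_k\nu_k^{\beta+2M-2d_2}|z_k|^2\quad\text{uniformly in }z\in\C^K.\label{eq:U}
\end{gather}
\end{lemma}

\begin{proof}
By Poisson's formula, $W_\ell(k,\gamma)$ is obtained from \eqref{eq:spectral} on replacing $\rme^{\rmi t\lambda}$ by the conjugate of $T\sum_{q\in\Z}\hat\psi{}^c_{k,\gamma}(T(\lambda+2\pi q))$. By Proposition~\ref{prop:filters}, the sum over $q\neq0$ is smaller than any power of $1/T$. In the term $q=0$ we replace $\psi^c_{k,\gamma}$ by $\psi_{k,\gamma}$. As $2M-2d_+>-1$, the normalized error has variance at most
\[
C\,T\lambda_T^{2d_\ell-2M}N^{-\beta}L^{-2A}\int_\R|\lambda|^{2M-2d_\ell}(1+T|\lambda|)^{-2A}\rmd\lambda\leq C\lambda_T^\beta L^{1-2A}
\]
for every large $A$. The same holds for three derivatives in $\gamma$. Write $\nu=\lambda/\lambda_T$ and $F_k(\lambda)=(T/2\pi)^{1/2}\,\overline{\hat\psi_k(T\lambda)}$. Up to these errors,
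\[
V_k(\gamma)=\lambda_T^{d_1-M}\int_0^\pi\nu^{-\gamma}DaF_k\rmd\xi_1,\qquad
Y_k=\lambda_T^{d_2-M}\int_0^\pi DF_k\,(b\rmd\xi_1+c\rmd\xi_2).
\]
Define $\zeta_k=\rmi^M\int_0^\pi F_k\rmd\xi_1$ and $U_k=\lambda_T^{d_2-M-\beta/2}\int_0^\pi DcF_k\rmd\xi_2$.

By Proposition~\ref{prop:filters}(i), the $F_k$ are orthonormal in $L^2(0,\pi)$ up to $O(L^{-\infty})$. The same result gives, for $p(\nu)=\nu^y(\log\nu)^j$ with $y$ and $j$ bounded,
\begin{equation}\label{eq:loc}
\norm{(p(\nu)-p(\nu_k))F_k}_2=O(1/L).
\end{equation}
Now $\lambda_T^{d_1-M}Da=\rmi^M\nu^{M-d_1}(1+O(\lambda))$ and $K=O(L)$. Thus \eqref{eq:V} holds without the supremum for $j\leq3$, uniformly in $\gamma$. The inequality $\sup|G|^2\leq C\int(|G|^2+|G'|^2)$ on $[-\bar\gamma,\bar\gamma]$ gives \eqref{eq:V}.

By \eqref{eq:abc}, $b-\rme^{\rmi\phi}\lambda^{-\delta}a=O(\lambda^{\beta-d_2})$. This term contributes $O(\lambda_T^{2\beta})$ to \eqref{eq:Y}, which proves \eqref{eq:Y}.

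Finally, let $y=\beta/2+M-d_2$. Since $|D|\leq\lambda^M$, the left-hand side of \eqref{eq:U} is at most $\kappa\norm{\nu^y\sum_kz_kF_k}_2^2$. By \eqref{eq:loc} and the Cauchy--Schwarz inequality, replacing $\nu^y$ by $\nu_k^y$ in each term changes this norm by $O(L^{-1/2}|z|)$. This gives \eqref{eq:U}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use $V$ and $Y$ in place of $W_1$ and $W_2$, which only rescales $|\hat z|$.

\paragraph{Consistency.}
By \eqref{eq:design} and Chebyshev's inequality, $(2\pi/L)\sum_kp(\nu_k)|\zeta_k|^2\to\int p\mu_n$ in probability for each continuous $p$. By a finite covering, this is uniform over compact subsets of $C[4,n]$. By Lemma~\ref{lem:coef}, the contrast defining $\hat d$ is then, up to an additive constant, uniformly close to
\[
\log\int\nu^{2(d-d_2)}\tilde\mu_n\rmd\nu-2(d-d_2)\int\log(\nu)\,\tilde\mu_n\rmd\nu,\qquad\tilde\mu_n=\mu_n\Big/\!\int\mu_n .
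\]
Jensen's inequality shows that the only minimum is at $d_2$. Hence $\hat d-d_2=o_\P(1)$.

Let $\langle x,y\rangle_d=(2\pi/L)\sum_k\nu_k^{2d-2M-\beta}x_k\overline{y_k}$. Uniformly in $\gamma$ and $\gamma'$, for $j,j'\leq2$,
\begin{equation}\label{eq:gram}
\langle\partial^jV(\gamma),\partial^{j'}V(\gamma')\rangle_{\hat d}=\int(-\log\nu)^{j+j'}\nu^{2\delta-\gamma-\gamma'-\beta}\mu_n\rmd\nu+o_\P(1),
\end{equation}
and the same holds with $d_2$ in place of $\hat d$. In particular $\inf_\gamma\norm{V(\gamma)}_{\hat d}$ is bounded away from zero with probability tending to one, and $(\hat z,\hat\delta)$ then exists. By its definition and by \eqref{eq:Y}--\eqref{eq:U},
\begin{equation}\label{eq:basic}
\norm{\hat zV(\hat\delta)-\rme^{\rmi\phi}V(\delta)}_{\hat d}\leq2\norm{Y-\rme^{\rmi\phi}V(\delta)}_{\hat d}=O_\P(\lambda_T^{\beta/2}).
\end{equation}
So $\hat z=O_\P(1)$, and \eqref{eq:gram} gives $\int|\hat z\rme^{-\rmi\phi}\nu^{\delta-\hat\delta}-1|^2\nu^{-\beta}\mu_n\rmd\nu=o_\P(1)$. By compactness, $\hat z\rme^{-\rmi\phi}\to1$ and $\hat\delta-\delta\to0$ in probability.

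\paragraph{Linearization.}
Write $\vartheta=(\log|z|,\arg z,\gamma)$, $\vartheta_0=(0,\phi,\delta)$ and $\Psi(\vartheta)=zV(\gamma)$. The derivative at $\vartheta_0$ is $\dot\Psi=\rme^{\rmi\phi}(V,\rmi V,\partial V)(\delta)$. By \eqref{eq:gram}, the real part of its Gram matrix tends to
\[
\bG=\begin{pmatrix}m_0&0&-m_1\\0&m_0&0\\-m_1&0&m_2\end{pmatrix},\qquad m_j=\int(\log\nu)^j\nu^{-\beta}\mu_n\rmd\nu,
\]
which is positive definite. The second derivatives of $\Psi$ have norm $O_\P(1)$ uniformly near $\vartheta_0$. Taylor's formula, consistency and \eqref{eq:basic} give $\hat\vartheta-\vartheta_0=O_\P(\lambda_T^{\beta/2})$. The minimizer is interior with probability tending to one. The normal equations and \eqref{eq:Y} then yield
\[
(\bG+o_\P(1))(\hat\vartheta-\vartheta_0)=\lambda_T^{\beta/2}\bigl(S(\hat d)+O_\P(L^{-1})\bigr),\qquad S(d)=\Re\langle U,\dot\Psi\rangle_d\in\R^3 .
\]
Since $U$ is independent of $\dot\Psi$, \eqref{eq:V} and \eqref{eq:U} give $\E|S(d)|^2+\E|S'(d)|^2=O(1/L)$ uniformly in $d$. Therefore
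\[
|S(\hat d)-S(d_2)|^2\leq|\hat d-d_2|\int_{d_-}^{d_+}|S'|^2=o_\P(1/L),
\]
and
\[
\hat\vartheta-\vartheta_0=\lambda_T^{\beta/2}\bG^{-1}S(d_2)+o_\P(\sqrt{v_N}).
\]

\paragraph{Variance.}
Given $\xi_1$, the vector $S(d_2)$ is centered Gaussian. The real part of a circular variable carries half of its variance. By \eqref{eq:U} and \eqref{eq:gram}, the conditional covariance of $S(d_2)$ is thus at most $(\pi\kappa/L)(1+o_\P(1))\bG$. By \eqref{eq:mbar}, $\pi\kappa\lambda_T^\beta/L\sim(1+2/n)^\beta\,\bar m\,v_N$. Reading the last two diagonal entries of $\bG^{-1}$, we obtain the theorem with
\[
c_n^2=\Bigl(1+\frac2n\Bigr)^\beta\max\Bigl\{\frac{\bar m}{m_0},\ \frac{\bar m\,\sigma_\beta^2}{m_2-m_1^2/m_0}\Bigr\}.
\]
As $\mu_n\leq\mu$ and $\mu_n\to\mu$, dominated convergence gives $c_n\to1$.

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Let $d=d_1=d_2$ and $T=N-M$, and shift time so that $Z_2(1),\dots,Z_2(T)$ are available. The image $Z_3$ of $Z_1$ by the filter $\rmi\sign\lambda$ is now observed. Take linearly independent real functions $g_1,g_2\in C_c^\infty(0,1)$ and write $Z_\ell[g]=T^{M-d-1/2}\sum_tg(t/T)Z_\ell(t)$. By \eqref{eq:abc}, the spectral density of $Z_2-\cos(\phi)Z_1-\sin(\phi)Z_3$ is $O(|\lambda|^{2M-2d+\beta})$. Hence
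\[
Z_2[g_j]=\cos(\phi)Z_1[g_j]+\sin(\phi)Z_3[g_j]+O_\P(N^{-\beta/2}),\qquad j=1,2.
\]
For $g$ and $g'$ in the real span of $g_1$ and $g_2$, the variance of $Z_1[g]+Z_3[g']$ tends to
\[
\int|\omega|^{2M-2d}\,\bigl|\hat g(\omega)-\rmi\sign(\omega)\hat{g'}(\omega)\bigr|^2\rmd\omega .
\]
This limit is continuous in $d$. It vanishes only if $g=g'=0$, because $\hat g$ and $\hat{g'}$ are entire. The matrix of the system above is therefore Gaussian with a uniformly non-degenerate covariance, and its inverse is $O_\P(1)$. Solving the system without its error term does not require $d$. The polar angle of the solution is the required estimator.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We treat case (a) first. Fix $\eta\in(0,1/4)$ and let $T=\lceil(N+1)/(1-2\eta)\rceil$. We use laws for which the first $M$ observations are zero, so that the sample is a function of $\bZ$. Shift time so that all sampling times lie in $[\eta T,(1-\eta)T]$, and let $\mathcal T$ be the set of times at which $\bZ$ is observed. Constants may depend on $\eta$ and on the fixed parameters.

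With $\epsilon=C_f|\lambda|^\beta$, the reference law is \eqref{eq:spectral} with
\begin{equation}\label{eq:base}
a=|\lambda|^{-d_1}\sqrt{1+\epsilon},\qquad b=\frac{1-\epsilon}{1+\epsilon}\,Ha,\qquad c=|\lambda|^{-d_2}\sqrt{\frac{4\epsilon}{1+\epsilon}} .
\end{equation}
It has $f^S_{1,1}=f^S_{2,2}=1+\epsilon$ and $f^S_{2,1}=1-\epsilon$, so it belongs to $\cP$.

\subsection{The cost of a shift}

For a function $y$ on $(-\pi,\pi)$, let $\cR y=\bigl(\int\rme^{\rmi t\lambda}Dy\rmd\lambda\bigr)_{t\in\mathcal T}$. The following norm measures how much the two white noises must be moved to add $\bx\in\C^{\mathcal T}$ to the observed $Z_2$ while leaving the observed $Z_1$ unchanged:
\begin{equation}\label{eq:norm}
\norm{\bx}_*^2=T^{2d_2-1-\beta}\min\bigl\{L\norm{y_1}_2^2+\norm{y_2}_2^2:\ \cR(ay_1)=0,\ \cR(by_1+cy_2)=\bx\bigr\}.
\end{equation}

Let $\Sigma$ be the covariance matrix of $\cR(c\,\xi_2)$. For a unit vector $\bx$, the function $|\sum_tx_t\rme^{\rmi t\lambda}|^2$ is at most $T$ and has integral $2\pi$. So the smallest eigenvalue of $\Sigma$ is at least $(2\pi-2)\min_{|\lambda|\geq1/T}|Dc|^2$. Taking $y_1=0$, we see that \eqref{eq:norm} is well defined, and that for some $A_0$
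\begin{equation}\label{eq:crude}
\norm{\Sigma^{-1}}_{\mathrm{op}}\leq CT^{A_0},\qquad\norm{\bx}_*\leq CT^{A_0}\max_t|x_t| .
\end{equation}
The minimizers $y_1(\bx)$ and $y_2(\bx)$ are unique and linear in $\bx$, so the norm is Hilbertian. By uniqueness they have Hermitian symmetry when $\bx$ is real, and $\norm{\overline\bx}_*=\norm{\bx}_*$.

For a function $g$, let $\norm{g}_*$ be the norm of the $M$-th difference of the sequence $g(t/T)$, restricted to $\mathcal T$. It depends only on $g$ on $[\eta,1-\eta]$, and it vanishes on polynomials of degree less than $M$. Fix $\chi_1\in C_c^\infty(0,1)$, real and equal to $1$ near $[\eta,1-\eta]$.

The first lemma moves only $\xi_2$.

\begin{lemma}\label{lem:noise}
Let $g\in C_c^\infty(0,1)$ be real. For $1\leq\omega\leq\pi T$ there are smooth functions $g_\omega$, with uniformly bounded derivatives of each order, such that $g_\omega(s)=1$ whenever $g=1$ on $[s-C/T,s]$, and
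\[
\norm{g_\omega e_\omega}_*^2\leq C\omega^{2d_2-\beta},\qquad
\limsup_{N\to\infty}\,2\pi\kappa\,\omega^{\beta-2d_2}\norm{g_\omega e_\omega}_*^2\leq\int g^2\quad\text{if $\omega=\nu L$, $\nu>0$ fixed}.
\]
Moreover, there is an integer $r_0$ such that $\norm{G}_*\leq C\norm{G}_{C^{r_0}[0,1]}$ for all smooth $G$.
\end{lemma}

\begin{proof}
Choose an integer $r$ with $r':=2r+2d_2-\beta\geq0$. Let $\lambda_0=\omega/T$ and $\nabla_TG=G-G(\cdot-1/T)$. Define
\[
g_\omega=\Bigl(1+\frac{\nabla_T}{\rme^{\rmi\lambda_0}-1}\Bigr)^rg,\qquad\text{so that}\qquad g_\omega e_\omega=\frac{\nabla_T^r(ge_\omega)}{(1-\rme^{-\rmi\lambda_0})^{r}} .
\]
The first two properties hold because $T|\rme^{\rmi\lambda_0}-1|\geq2/\pi$. Take $y_1=0$ and $cy_2=(2\pi)^{-1}\sum_t(g_\omega e_\omega)(t/T)\rme^{-\rmi t\lambda}$. Then
\[
\norm{y_2}_2^2=\frac{T}{2\pi c(\lambda_0)^2}\int_{-\pi}^\pi\frac{k(\lambda_0+\lambda)}{k(\lambda_0)}K_T(\lambda)\rmd\lambda,\qquad
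K_T(\lambda)=\frac1{2\pi T}\Bigl|\sum_tg(t/T)\rme^{-\rmi t\lambda}\Bigr|^2,
\]
where $k$ is the periodic extension of $|1-\rme^{-\rmi\lambda}|^{2r}c^{-2}\asymp|\lambda|^{r'}$. We have $\int K_T\to\int g^2$ and $K_T(\lambda)\leq C_AT(1+T|\lambda|)^{-A}$. The ratio in the integral is at most $C(1+T|\lambda|)^{r'}$. When $\omega=\nu L$, it tends to $1$ uniformly for bounded $T\lambda$. Since
\[
T/c(\lambda_0)^2=\kappa^{-1}(1+\epsilon(\lambda_0))\,T^{1+\beta-2d_2}\omega^{2d_2-\beta},
\]
the two bounds follow.

With $g=\chi_1$ we obtain, for large $N$,
\begin{equation}\label{eq:high}
\norm{e_\omega}_*^2\leq C|\omega|^{2d_2-\beta},\qquad1\leq|\omega|\leq\pi T.
\end{equation}
Reduction modulo $2\pi T$ preserves both the sampled sequence and the set $\pi+2\pi\Z$. Hence $\norm{e_\omega}_*\leq C|\omega|^{|d_2-\beta/2|}$ for all $\omega\in\pi+2\pi\Z$. Expanding $\chi_1G$ in the basis $(e_\omega)_{\omega\in\pi+2\pi\Z}$ of $L^2(0,1)$ gives the last claim.
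\end{proof}

The second lemma moves $X_1$ outside the sample. It is the only place where the assumption on $\theta_\pm$ is used.

\begin{lemma}\label{lem:exterior}
There is a constant $A$ such that $\norm{E_\tau}_*\leq C\sqrt L\,(1+|\tau|)^A\,\rme^{\pi(|\tau|-L)}$ for all $\tau\in\R$.
\end{lemma}

\begin{proof}
The jump $J=E^+_\tau-E^-_\tau$ vanishes on $[0,1]$. Write $J=J_++J_-$, where $J_+$ and $J_-$ are Schwartz functions supported in $[1,\infty)$ and in $(-\infty,0]$. Define
\[
p=\frac{E_\tau^++E_\tau^-}2+\sum_\pm\frac{\cot\theta_\pm}{2\rmi}J_\pm .
\]
Then $p=E_\tau$ on $[0,1]$. Let $A$ be a large integer and $\Xi=(1+|\tau|)^A\rme^{\pi|\tau|}$. By Lemma~\ref{lem:chirp}, $|\hat p(\omega)|\leq C\Xi(1+|\omega|)^{-A}$, and the Fourier transform of $E^+_\tau+E^-_\tau$ is $\sign(\omega)\hat J$. Therefore
\[
\hat p(\omega)=\sum_\pm\frac{\rme^{\rmi\theta_\pm\sign\omega}}{2\rmi\sin\theta_\pm}\hat J_\pm(\omega),\qquad
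\frac{\hat p(\omega)}{H(\omega)}=\sum_\pm\frac{(\pm\rmi\omega)^\delta}{2\rmi\sin\theta_\pm}\hat J_\pm(\omega).
\]
For $s\in[0,1]$, the function $\rme^{\rmi\omega s}(\rmi\omega)^\delta\hat J_+(\omega)$ is holomorphic in the lower half-plane and decreases rapidly at infinity there. The same holds for $\rme^{\rmi\omega s}(-\rmi\omega)^\delta\hat J_-(\omega)$ in the upper half-plane. For $t\in\mathcal T$, the factor $\rme^{\rmi\omega t/T}D(\omega/T)$ is a combination of such exponentials and is $O(|\omega|^M)$ at the origin. Moreover $M\pm\delta>-1$, because $-1/2<d_\ell<M+1/2$. Cauchy's theorem gives
\begin{equation}\label{eq:invisible}
\int_\R\rme^{\rmi\omega t/T}D(\omega/T)\frac{\hat p(\omega)}{H(\omega)}\rmd\omega=0,\qquad t\in\mathcal T .
\end{equation}

Define $y_1$ and $y_2$ on $(-\pi,\pi)$ by
\[
ay_1=\frac T{2\pi}\sum_{q\in\Z}\frac{\hat p(T(\lambda+2\pi q))}{H(\lambda+2\pi q)},\qquad
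cy_2=\frac{2\epsilon}{1+\epsilon}\,\frac T{2\pi}\hat p(T\lambda).
\]
As $H$ is homogeneous, \eqref{eq:invisible} means that $\cR(ay_1)=0$. The terms $q\neq0$ contribute $O(\Xi T^{1-A})$ to $ay_1$. Using \eqref{eq:base},
\begin{gather*}
|y_1|+|y_2|\leq CT|\lambda|^{d_2}|\hat p(T\lambda)|+C\Xi T^{1-A}|\lambda|^{d_1},\\
by_1+cy_2=\frac T{2\pi}\hat p(T\lambda)+O(\Xi T^{1-A}|\lambda|^{-\delta}).
\end{gather*}
Since $d_1,d_2>-1/2$, the first line gives $\norm{y_1}_2^2+\norm{y_2}_2^2\leq C\Xi^2T^{1-2d_2}$. Since $M-\delta>-1$, the second line shows that $\cR(by_1+cy_2)$ is the $M$-th difference of $p(t/T)$, up to $O(\Xi T^{1-A})$ in each entry. For $A$ large, \eqref{eq:crude} makes this error negligible. Hence $\norm{E_\tau}_*^2=\norm{p}_*^2\leq CL\,\Xi^2T^{-\beta}$, and $T^{-\beta}\leq\rme^{-2\pi L}$.
\end{proof}

We now combine the two mechanisms. For $0<\nu\leq\pi T/L$, let
\[
k_N(\nu)=2\pi\kappa\,(\nu L)^{\beta-2d_2}\norm{e_{\nu L}}_*^2 .
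\]

\begin{proposition}\label{prop:info}
For every $\nu>0$, $\limsup_Nk_N(\nu)\leq\mu(\nu)$. Moreover, for large $N$,
\[
\nu^{-\beta}k_N(\nu)\leq C\nu^{2M-2d_2}\mathbf 1_{\nu\leq1/2}+C\nu^{-\beta}\mathbf 1_{\nu>1/2}.
\]
\end{proposition}

\begin{proof}
Let $g$ and $\omega$ be as in Lemma~\ref{lem:expansion}, with $\omega s(1-s)\leq(1-2\varrho)L$ on $\mathcal K$. We claim that
\begin{equation}\label{eq:blind}
\norm{ge_\omega}_*=O(L^{-\infty}).
\end{equation}
Split the expansion of $ge_\omega$ at $|\tau|=(1-\varrho)L$. By Lemma~\ref{lem:exterior}, the inner part has norm at most $CL^{A+2}\rme^{-\pi\varrho L}$. By Lemmas~\ref{lem:chirp} and~\ref{lem:expansion}, the outer part is $O(L^{-\infty})$ in $C^{r_0}[0,1]$, and Lemma~\ref{lem:noise} applies. This proves \eqref{eq:blind}.

For $1\leq\omega\leq L/2$, use \eqref{eq:blind} with $g=\chi_1$. For $0<\omega<1$, subtract from $e_\omega$ the terms of degree less than $M$ in its Taylor series. The remainder is $\omega^M$ times a function with bounded derivatives on $[0,1]$. Multiply this function by $\chi_1$ and use \eqref{eq:blind} with frequency zero. In both cases $\norm{e_\omega}_*\leq C_A\omega^ML^{-A}$ for every $A$. This proves both statements for $\nu\leq1/2$. For $\nu>1/2$, the domination is \eqref{eq:high}.

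Now fix $\nu>1/2$ and $\omega=\nu L$. Let $\mathcal V=\{s\in[\eta,1-\eta]:\nu s(1-s)\geq1\}$, and take a real $g\in C_c^\infty(0,1)$ equal to $1$ near $\mathcal V$. Choose a cutoff $\chi_2\in C_c^\infty(0,1)$, equal to $1$ on $[\eta,1-\eta]$, with a support so close to this interval that $g=1$ near every point of $\operatorname{supp}\chi_2$ where $\nu s(1-s)\geq1$. On $[\eta,1-\eta]$,
\[
e_\omega=g_\omega e_\omega+\chi_2(1-g_\omega)e_\omega .
\]
For large $N$, the last term is supported in a fixed compact set on which $\nu s(1-s)<1$. It is negligible by \eqref{eq:blind}. Lemma~\ref{lem:noise} gives $\limsup k_N(\nu)\leq\int g^2$. This integral can be made arbitrarily close to the length of $\mathcal V$, which is at most $\mu(\nu)$.
\end{proof}

\subsection{The alternatives}

Let $\log\nu_*$ be the mean of $\log\nu$ under the density $\nu^{-\beta}\mu/\bar m$, and define
\[
\rho(\nu)=-\alpha_1\log(|\nu|/\nu_*)+\rmi\alpha_2\sign\nu,\qquad r_h(\lambda)=\exp\bigl(h\sqrt{v_N}\,\rho(T\lambda/L)\bigr).
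\]
Then $\bar m^{-1}\int_0^\infty|\rho|^2\nu^{-\beta}\mu\rmd\nu=I$. Replace $(b,c)$ by $(br_h,c|r_h|)$ in \eqref{eq:base}. This leaves $f^S$ unchanged and gives a law in $\cP_{N,h}$ for fixed $h$ and large $N$.

We use the following consequence of Pinsker's inequality. Two centered Gaussian laws with covariances $\Sigma_1$ and $\Sigma_2$ are at total variation distance $o(1)$ as soon as $\Sigma_1^{-1/2}(\Sigma_2-\Sigma_1)\Sigma_1^{-1/2}$ tends to zero in Hilbert--Schmidt norm, whatever the dimension.

First, $c|r_h|$ may be replaced by $c$. Let $\Sigma_h$ be the covariance of $\cR(c|r_h|\xi_2)$. For $|\lambda|\geq T^{-A}$ we have $\bigl||r_h|^2-1\bigr|\leq C_A\sqrt{v_N}\log N$. For $|\lambda|<T^{-A}$, both $|Dc|^2$ and $|Dcr_h|^2$ are bounded. By \eqref{eq:crude},
\[
\norm{\Sigma^{-1/2}(\Sigma_h-\Sigma)\Sigma^{-1/2}}_{\mathrm{HS}}\leq C_A\sqrt T\,\bigl(\sqrt{v_N}\log N+T^{1+A_0-A}\bigr).
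\]
This tends to zero for large $A$, because $\beta>1$. As $\xi_2$ is independent of $\xi_1$, the observations are within $o(1)$ in total variation of
\begin{equation}\label{eq:alt}
\bigl(\cR(a\xi_1),\ \cR(b\xi_1+c\xi_2)+\bx_h\bigr),\qquad\bx_h=\cR(b(r_h-1)\xi_1).
\end{equation}

Let $\bx=\sqrt{v_N}\,\cR(b\rho\,\xi_1)$, where $\rho$ is evaluated at $\nu=T\lambda/L$. As $\norm{\cdot}_*$ is Hilbertian, $\E\norm{\bx}_*^2=v_N\int|b\rho|^2\norm{e_{T\lambda}}_*^2\rmd\lambda$. With \eqref{eq:mbar}, this reads
\[
T^{1+\beta-2d_2}\E\norm{\bx}_*^2=\Bigl(\frac TN\Bigr)^\beta\frac1{\bar m}\int_0^{\pi T/L}\frac{(1-\epsilon)^2}{1+\epsilon}|\rho(\nu)|^2\nu^{-\beta}k_N(\nu)\rmd\nu .
\]
By Proposition~\ref{prop:info} and Fatou's lemma, the upper limit is at most $I_\eta:=(1-2\eta)^{-\beta}I$. For any $\varsigma>0$ and large $N$,
\[
|r_h-1-h\sqrt{v_N}\rho|\leq Cv_N(|\nu|^\varsigma+|\nu|^{-\varsigma}).
\]
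For $\varsigma$ small, the same computation gives $T^{1+\beta-2d_2}\E\norm{\bx_h-h\bx}_*^2=O(v_N)$.

Define real operators of finite rank by $P_h\xi_1=y_1(\bx_h)$, $Q_h\xi_1=y_2(\bx_h)$ and $Q\xi_1=y_2(\bx)$. In view of the weight $L$ in \eqref{eq:norm}, we have shown that
\begin{equation}\label{eq:HS}
\norm{P_h}_{\mathrm{HS}}\to0,\qquad\norm{Q_h-hQ}_{\mathrm{HS}}\to0,\qquad\limsup\norm{Q}_{\mathrm{HS}}^2\leq I_\eta .
\end{equation}

\subsection{Reduction to a Gaussian shift}

Fix $x'>x$ and an integer $q\geq2$, and consider only the values $h_j=2x'j$, $0\leq j<q$. Finitely many operators of finite rank are involved. We may therefore project $\xi_1$ and $\xi_2$ on a finite-dimensional space and regard them as standard Gaussian vectors.

By the constraints in \eqref{eq:norm}, the vector \eqref{eq:alt} is the image of
\[
(\xi_1+P_h\xi_1,\ \xi_2+Q_h\xi_1)
\]
under the map $(y_1,y_2)\mapsto(\cR(ay_1),\cR(by_1+cy_2))$, which does not depend on $h$. It is enough to prove the bound when this pair is observed.

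The pair is within $o(1)$ in total variation of $(\xi_1,\xi_2+hQ\xi_1)$. Indeed, apply the bijection $(y_1,y_2)\mapsto(y_1,y_2-hQy_1)$ to both. The second pair becomes $(\xi_1,\xi_2)$. The first becomes $(\mathrm{Id}+R)(\xi_1,\xi_2)$, where the only non-zero blocks of $R$ are $P_h$ and $Q_h-hQ-hQP_h$. By \eqref{eq:HS}, $\norm{R}_{\mathrm{HS}}\to0$.

Suppose then that $(\xi_1,\xi_2+h_jQ\xi_1)$ is observed. Given $\xi_1$, these are $q$ Gaussian laws with identity covariance and collinear means, spaced by $2x'\norm{Q\xi_1}$. The rule which selects the nearest mean minimizes the average probability of error. The events $\{|\hat h-h_j|\leq x\}$ are disjoint, so every estimator satisfies
\[
\frac1q\sum_j\P_{h_j}(|\hat h-h_j|>x)\geq2\Bigl(1-\frac1q\Bigr)\E\,\overline\Phi\bigl(x'\norm{Q\xi_1}\bigr)\geq2\Bigl(1-\frac1q\Bigr)\overline\Phi\bigl(x'\norm{Q}_{\mathrm{HS}}\bigr).
\]
The last step holds because $\overline\Phi$ is convex and decreasing on $[0,\infty)$. Let $N\to\infty$, and then $q\to\infty$, $x'\downarrow x$ and $\eta\downarrow0$. This proves case (a).

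\subsection{One-sided filters}

Suppose that $\sin\theta_+=0\neq\sin\theta_-$. Define $E_\tau$ on $\C\setminus(-\infty,0]$ with $u(s)=\log s$ and $w(s)=\exp(-u(s)^2-s^{1/4})$. As in Lemma~\ref{lem:chirp}, $E_\tau^\pm$ are Schwartz functions whose Fourier transforms vanish for $\pm\omega\leq0$. Their derivatives of order $r$ are bounded by $C(1+|\tau|)^r$ on $[0,1]$ and by $C(1+|\tau|)^r\rme^{\pi|\tau|}(1+|s|)^{-A}$ on $\R$. Now $J_+=0$, so the proof of Lemma~\ref{lem:exterior} applies with the terms in $J_+$ omitted.

Lemma~\ref{lem:expansion} and Proposition~\ref{prop:info} hold, with the same proofs, when $1/u'(s)=s$ replaces $s(1-s)$. The function $\mu$ is then replaced by $\mu^\circ(\nu)=(1-1/\nu)_+$. The measure $\nu^{-\beta}\mu^\circ\rmd\nu$ has mass $1/(\beta(\beta-1))$. After normalization, it makes $\log\nu$ a sum of independent exponential variables of rates $\beta-1$ and $\beta$. Take for $\log\nu_*$ the corresponding mean. The rest of the proof is unchanged and gives
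\[
I=\frac1{\bar m}\int_0^\infty|\rho|^2\nu^{-\beta}\mu^\circ\rmd\nu=\frac{((\beta-1)^{-2}+\beta^{-2})\alpha_1^2+\alpha_2^2}{\beta B(\beta,\beta)} .
\]
If $\sin\theta_-=0\neq\sin\theta_+$, use $u(s)=-\log(1-s)$ and $w(s)=\exp(-u(s)^2-(1-s)^{1/4})$ instead. This proves case (b).

\end{document}
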